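# A Short Proof of the Posterior Approximation Bound for Minimal I-MAP MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning requires averaging over an enormous space of directed acyclic graphs (DAGs). Minimal I-MAP MCMC keeps one DAG for each order of the vertices. It is supported by a theorem of Agrawal, Broderick and Uhler, which says that this reduction changes posterior means by an exponentially small amount. Their proof rests on concentration bounds derived from the exact density of the sample correlation. We give a short proof that replaces those bounds by the Gaussian tail bound and the $\chi^2$ moment generating function. It yields absolute constants and needs no upper bound on the partial correlations. We also close a gap in the original argument, which arises when the number of variables is close to the sample size.

## 1. Introduction

A *Bayesian network* encodes the dependencies among $p$ variables by a DAG. When $n$ observations leave this DAG uncertain, one would like to average features of it, such as the presence of an arrow, over the posterior. Friedman & Koller (2003) made this easier by sampling orders of the vertices. Agrawal et al. (2018) went further and attached to each order a single DAG, its *minimal I-MAP*, built from conditional independence (CI) tests. Their main theorem bounds the resulting error in posterior means.

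Almost all the work behind that theorem goes into showing that the CI tests rarely err. The usual route is to prove that each sample partial correlation is close to its population value. In this paper we bypass that step. To detect an arrow, we only need to know that the sample correlation is not too small. In that direction the inequality $2\|x\|\|y\|\le\|x\|^2+\|y\|^2$ removes the square roots from its denominator, and what remains is a comparison of two independent $\chi^2$ variables. A false arrow is a Student $t$ tail event. Each of the two probabilities is then bounded in one line.

Section 2 fixes the model and reviews earlier arguments. Section 3 states the theorem and the two lemmas behind it. Section 4 treats the significance level, including a range in which the original proof fails. All proofs are in Appendix A.

## 2. Preliminaries and Related Work

### 2.1. Bayesian Networks and Orders

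We use the model of Agrawal et al. (2018). A prior generates a DAG $G$ on $\{1,\dots,p\}$, parameters $\theta$ that give each arrow a nonzero weight, and a topological order $\pi$ of $G$. Given $(G,\theta,\pi)$, the data $D$ are $n$ i.i.d. observations of $X=(X_1,\dots,X_p)$ from the network $(G,\theta)$. We take $p\ge2$ and
$$\nu:=n-p-1\ge1,$$
so that all the tests below are defined.

### 2.2. CI Tests and Minimal I-MAPs

Let $\hat\rho$ be the sample partial correlation of two variables given $X_S$, and let $Z=\operatorname{artanh}\hat\rho$. *Fisher's test* at level $\alpha\in(0,1)$ rejects conditional independence when
$$\sqrt{n-|S|-3}\;|Z|>\Phi^{-1}(1-\alpha/2).$$

For $i$ preceding $j$ in $\pi$, let $S$ consist of the other predecessors of $j$. The minimal I-MAP $\hat G_\pi$ contains $i\to j$ when the test for $(i,j,S)$ rejects. Its population version $G^*_\pi$ contains $i\to j$ when the true partial correlation is nonzero.

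In a Gaussian network, regressing $X_j$ on its predecessors in a topological order returns the edge weights. Hence $G^*_\pi=G$, and
$$A_\pi:=\{\hat G_\pi=G^*_\pi\}=\{\hat G_\pi=G\}.\tag{1}$$
The original proof uses the same identity; see Appendix B.

The approximate posterior is
$$\hat{\mathbb P}(G\mid D):=\sum_{\pi}\mathbb 1\{G=\hat G_\pi\}\,\mathbb P(\pi\mid D),$$
which is the conditional law of $\hat G_\pi$ given $D$. For a function $f$ on DAGs, the error to be bounded is
$$\Delta(D):=\bigl|\mathbb E_{\mathbb P(G\mid D)}f(G)-\mathbb E_{\hat{\mathbb P}(G\mid D)}f(G)\bigr|.$$

### 2.3. Error Bounds for CI Tests

Agrawal et al. (2018) take their testing bound from Kalisch & Bühlmann (2007). That bound starts from Hotelling's (1953) analysis of the density of $\hat\rho$, maximizes the integrand in a tail integral, and passes to $Z$ by a Taylor expansion. Its constants depend on how far the correlations are from $\pm1$.

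The simplest alternatives we know are due to Liu & Wang (2012, Lemma 6) and Wang et al. (2024, Appendix C). They control the entries of the sample covariance matrix by $\chi^2$ deviation inequalities and then propagate the errors through the quotient defining $\hat\rho$. This already gives absolute constants. Our argument needs neither the entrywise estimates nor the perturbation step.

The ingredients we use are classical. The projection that turns partial correlations into ordinary ones is due to Fisher (1924). Passing to the sum and difference of two correlated normal variables is the device of Pitman (1939) and Morgan (1939); Pitman also applied it to estimating a correlation when the variances are equal. The tail estimates are standard Chernoff-type bounds. The union bound over tests and the use of Assumptions (d) and (e) below follow Agrawal et al. (2018), whose expansion of the posterior mean we shorten to the usual coupling inequality.

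## 3. Posterior Approximation by Minimal I-MAPs

We keep the hypotheses of Agrawal et al. (2018) and their labels.

**Assumptions 3.1.**

- (a) Given $(G,\theta)$, the vector $X$ is nonsingular Gaussian.
- (b) For some $q<1$, almost surely all partial correlations have absolute value below $q$.
- (c) For some $r\in(0,1)$, almost surely all nonzero partial correlations have absolute value above $r$.
- (d) $\mathbb P(G\mid\pi,D)=\mathbb P(G\mid\hat G_\pi)$.
- (e) $\mathbb P(A_\pi\mid\hat G_\pi)=\mathbb P(A_\pi)$.
- (f) $|f|\le M$.

Assumption (b) will not be used. Assumptions (d) and (e) are very restrictive, as Appendix B explains.

**Theorem 3.2** (Agrawal et al., 2018, with explicit constants). *Under Assumptions 3.1, almost surely*
$$\Delta(D)\le 2C_1Mp^2(n-p)\exp\{-C_2r^2(n-p)\},$$
*where $C_1=1$ and $C_2=1/48$.*

The original statement does not name a significance level, and we prove it for all levels. Define $\lambda>0$ by
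$$\Phi^{-1}(1-\alpha/2)=\lambda r\sqrt\nu ,$$
and call the level *calibrated* if $1/4\le\lambda\le3/4$. The original proof uses $\alpha_0=2(1-\Phi(\sqrt n\,r/2))$. This level has $\lambda=\frac12\sqrt{n/\nu}$, so it is calibrated whenever $n\ge2p+2$. Our main argument covers calibrated levels for all $n$ and $p$, and Section 4 supplies the other levels.

The main step bounds the probability of a testing error. For $0<\lambda<1$, put
$$\varepsilon_\lambda:=\binom p2\exp\Bigl\{-\tfrac13\min(\lambda,1-\lambda)^2r^2\nu\Bigr\}.$$

**Lemma 3.3.** *Under (a) and (c), if $0<\lambda<1$, then $\mathbb P(A_\pi^C\mid G,\theta,\pi)\le\varepsilon_\lambda$ almost surely.*

This follows by a union bound from an estimate for a single test.

**Lemma 3.4.** *For $n$ i.i.d. nonsingular Gaussian observations, let $\rho$ be the partial correlation of $X_i$ and $X_j$ given $X_S$, and let $Z$ be as in Section 2.2. Let $m=n-|S|-1\ge2$ and $s,t\ge0$.*

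1. *If $\rho=0$, then $\mathbb P(|Z|>t)\le(\cosh t)^{-(m-1)}$.*
2. *If $\operatorname{artanh}|\rho|\ge t+s$, then $\mathbb P(|Z|\le t)\le(\cosh s)^{-m}$.*

For every $0<\lambda<1$, the proof in Appendix A.3 gives $\Delta(D)\le2M\varepsilon_\lambda$, with no factor $n-p$. Without (d) and (e), it still gives
$$\mathbb E\,\Delta(D)\le2M\varepsilon_\lambda.\tag{2}$$

## 4. Choice of the Significance Level

Agrawal et al. (2018, Lemma 3.3) assert an exponentially small testing error at level $\alpha_0$, with no condition on $p/n$. The level comes from Kalisch & Bühlmann (2007), where conditioning sets have size $o(n)$. When $p$ is close to $n$, the assertion fails.

**Example 4.1.** Let $n=9\nu$ and $p=8\nu-1$, and let $\pi$ be the identity. Let the only arrow of $G$ be $p-1\to p$, with correlation $1/2$. Then (a)–(c) hold with $r=0.4$ and $q=0.6$. At level $\alpha_0$, the arrow is found only if $|Z|>0.6$. As $\nu\to\infty$, however, $Z\to\operatorname{artanh}(1/2)<0.55$ in probability. Hence $\mathbb P(A_\pi^C)\to1$.

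No sharper concentration inequality can therefore repair the original proof in this range. The theorem nevertheless holds there, because (d) and (e) are strong enough to transfer the bound from one level to any other.

**Proposition 4.1.** *Under Assumptions 3.1, for every $\alpha\in(0,1)$ we have $\Delta(D)\le2M\varepsilon_{1/2}$ almost surely.*

The proof is in Appendix A.4. It is not needed for calibrated levels.

## 5. Concluding Remarks

The approximation guarantee for minimal I-MAPs reduces to two $\chi^2$ computations, a union bound and a coupling. For applications, the averaged bound (2) is the more useful form, since it dispenses with (d) and (e). By Markov's inequality it gives $\Delta(D)\le2M\sqrt{\varepsilon_\lambda}$ with prior predictive probability at least $1-\sqrt{\varepsilon_\lambda}$. The coupling step does not use Gaussianity, so an analogue of (2) holds for any faithful model whose CI tests have known error bounds.

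## A. Proofs

We use two textbook facts. If $w\sim N(0,1)$ and $W\sim\chi^2_k$, then
$$\mathbb P(|w|>u)\le e^{-u^2/2}\quad(u\ge0),\qquad \mathbb E\,e^{-aW/2}=(1+a)^{-k/2}\quad(a>-1).$$

### A.1. Proof of Lemma 3.4

Condition on the data columns indexed by $S$. Together with the all-ones vector, they almost surely span a subspace $L\subset\mathbb R^n$ of codimension $m$. Columns $i$ and $j$ are vectors in $L$ plus residuals, and the $n$ residual pairs are i.i.d. centered Gaussian with correlation $\rho$. By definition, $\hat\rho$ is the cosine of the angle between the projections of the two columns on $L^\perp$. Choosing an orthonormal basis of $L^\perp$ and rescaling, we get
$$\tanh Z=\hat\rho=\frac{\langle x,y\rangle}{\|x\|\|y\|},\qquad x,y\in\mathbb R^m,$$
where the pairs $(x_l,y_l)$ are i.i.d. centered Gaussian with unit variances and correlation $\rho$.

*Part 1.* Here $x$ and $y$ are independent. Let $w$ be the component of $y$ along $x$, and let $W=\|y\|^2-w^2$. Then $w\sim N(0,1)$ and $W\sim\chi^2_{m-1}$ are independent, and $\sinh Z=w/\sqrt W$. Therefore
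$$\mathbb P(|Z|>t)=\mathbb P\bigl(|w|>\sqrt W\sinh t\bigr)\le\mathbb E\,e^{-W\sinh^2(t)/2}=(\cosh t)^{-(m-1)}.$$

*Part 2.* Changing the sign of $y$ if necessary, assume $\rho\ge0$. The jointly Gaussian vectors $x+y$ and $x-y$ are uncorrelated, so
$$\|x+y\|^2=2(1+\rho)U,\qquad\|x-y\|^2=2(1-\rho)V,$$
with $U,V\sim\chi^2_m$ independent. If $Z\le t$, then
$$2\langle x,y\rangle\le2\|x\|\|y\|\tanh t\le(\|x\|^2+\|y\|^2)\tanh t,$$
and hence
$$e^{2(t+s)}\,\frac UV\le\frac{(1+\rho)U}{(1-\rho)V}=\frac{\|x+y\|^2}{\|x-y\|^2}\le\frac{1+\tanh t}{1-\tanh t}=e^{2t}.$$
So $U\le e^{-2s}V$. Markov's inequality, with $a=(e^{2s}-1)/2$, gives
$$\mathbb P(U\le e^{-2s}V)\le\mathbb E\,e^{a(e^{-2s}V-U)/2}=\Bigl(\frac{1+e^{-2s}}2\cdot\frac{1+e^{2s}}2\Bigr)^{-m/2}=(\cosh s)^{-m}.\qquad\square$$

### A.2. Proof of Lemma 3.3

Fix $(G,\theta,\pi)$ and one of the $\binom p2$ tests that define $\hat G_\pi$. Put $k=n-|S|-3$, so that $m-1\ge k\ge\nu$. The test rejects when $|Z|>t$, where $t=\lambda r\sqrt{\nu/k}\le\lambda r$. We apply Lemma 3.4, using $\cosh u\ge1+u^2/2\ge e^{u^2/3}$ for $0\le u\le1$.

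If $\rho=0$, the test errs with probability at most $e^{-kt^2/3}=e^{-\lambda^2r^2\nu/3}$.

If $\rho\ne0$, then $\operatorname{artanh}|\rho|\ge r\ge t+(1-\lambda)r$ by (c), so the test errs with probability at most $e^{-(1-\lambda)^2r^2\nu/3}$.

Summing over the tests proves the lemma. $\square$

### A.3. Proof of Theorem 3.2

Since $\hat{\mathbb P}(\cdot\mid D)$ is the law of $\hat G_\pi$ given $D$, Equation (1) and Assumption (f) give
$$\Delta(D)=\bigl|\mathbb E[f(G)-f(\hat G_\pi)\mid D]\bigr|\le2M\,\mathbb P(A_\pi^C\mid D).\tag{3}$$
Taking expectations and applying Lemma 3.3 proves (2).

Next, evaluate both sides of (d) at the graph $\hat G_\pi$, which is a function of $(\pi,D)$. With (1) and (e), this yields
$$\mathbb P(A_\pi\mid\pi,D)=\mathbb P(A_\pi\mid\hat G_\pi)=\mathbb P(A_\pi).\tag{4}$$
Thus (3) becomes $\Delta(D)\le2M\,\mathbb P(A_\pi^C)$. At a calibrated level, Lemma 3.3 gives
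$$\Delta(D)\le2M\varepsilon_\lambda\le Mp^2e^{-r^2(n-p-1)/48}\le2Mp^2e^{-r^2(n-p)/48},$$
which implies the stated bound. At any other level, Proposition 4.1 gives the same chain with $\varepsilon_{1/2}$ in place of $\varepsilon_\lambda$. $\square$

### A.4. Proof of Proposition 4.1

Equations (3) and (4) hold at every level. It therefore suffices to show that the constant $\mathbb P(A_\pi\mid\pi,D)$ is at least $1-\varepsilon_{1/2}$ on some event of positive probability. Fix an order $\sigma$ of positive prior probability, and write $\mathbb P_\sigma=\mathbb P(\cdot\mid\pi=\sigma)$.

The likelihood depends on $D$ through the sample mean and covariance $T=(\bar X,\hat\Sigma)$. Since $n>p$, this pair lies almost surely in the convex set $\mathbb R^p\times\{\hat\Sigma\succ0\}$, and every nonempty open subset has positive probability. The likelihood is positive, continuous in $T$, and at most $(2\pi e)^{-np/2}(\det\hat\Sigma)^{-n/2}$, its maximum over all Gaussian laws. By Bayes' formula and dominated convergence, $\mathbb P_\sigma(G=g\mid D)$ is continuous in $T$ for each DAG $g$. By (d) it takes finitely many values, so it is constant. Thus $G$ and $D$ are independent under $\mathbb P_\sigma$.

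Let $H$ be the minimal I-MAP for $\sigma$ computed with $\lambda=1/2$. Lemma 3.3 and independence give
$$1-\varepsilon_{1/2}\le\mathbb P_\sigma(G=H)\le\max_g\mathbb P_\sigma(G=g).\tag{5}$$
Let $g$ attain the maximum. On the event $\{\pi=\sigma,\ \hat G_\sigma=g\}$, we have $\mathbb P(A_\pi\mid\pi,D)=\mathbb P_\sigma(G=g)\ge1-\varepsilon_{1/2}$.

This event has positive probability for any $g$ with topological order $\sigma$. To see this, let $Y_j=\beta_j\sum_{i\in\mathsf{Pa}_g(j)}Y_i+\xi_j$, with independent standard normal $\xi_j$. For a tested triple $(i,j,S)$, the partial correlation of $Y$ is zero if $i\notin\mathsf{Pa}_g(j)$. Otherwise it equals $\beta_jv/\sqrt{1+\beta_j^2v^2}$, where $v^2=\operatorname{Var}(Y_i\mid Y_S)>0$ depends only on earlier coefficients. Choose the $\beta_j$ successively, large enough that all these values exceed the test thresholds. Then $\hat G_\sigma=g$ whenever $\hat\Sigma$ is sufficiently close to $\operatorname{Cov}(Y)$. $\square$

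## B. Discussion of the Assumptions

**The identity (1).** Agrawal et al. (2018, Appendix D.2) use (1) in the form $\mathbb P(G\mid\hat G_\pi,A_\pi)=\mathbb 1\{G=\hat G_\pi\}$. The conventions of Section 2.1, that $\pi$ is a topological order and that arrows have nonzero weights, make explicit what this step requires.

**Assumptions (d) and (e).** These may also be read with the order held fixed. The proofs then apply conditionally on $\pi$, because Lemma 3.3 does. The argument for calibrated levels uses (d) and (e) only at the data set under consideration, whereas Proposition 4.1 uses them as almost sure identities.

As almost sure identities they are far stronger than they look. The last two paragraphs of Appendix A.4, together with (4), show that all $2^{\binom p2}$ DAGs with topological order $\sigma$ have the same probability under $\mathbb P_\sigma$. By (5), Assumptions 3.1 therefore cannot hold for almost every data set once $\varepsilon_{1/2}<1/2$. This limitation belongs to the original hypotheses. Lemmas 3.3 and 3.4 and the averaged bound (2) are free of it.
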